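# The Computational Threshold for Learning from Label Proportions and Covariate-shifted Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In covariate-shifted hybrid learning from label proportions (LLP), a regressor for a target distribution is trained on $m$ bags of $k$ target instances, each carrying only its average label, and on $n$ labeled instances from a shifted source. We determine the threshold for efficient learning when the features are isotropic Gaussians in $\mathbb R^d$ and the label is a noisy, arbitrary bounded function of a fixed number of hidden directions. One explicit criterion decides all polynomial scalings of $(n,m,k)$. On one side of it we give a polynomial-time learner. On the other side, every predictor of degree $d^{c}$ in the labels fails, however it depends on the features. The two bounds match up to arbitrarily small powers of $d$.

With unlimited computation, $O(d)$ bags of any size suffice, so both the cost of large bags and the benefit of the source are computational. For example, for single-index models with information exponent $\ell\ge3$, under two nondegeneracy conditions and for $n\ll d$, the threshold is
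$$m\approx d\cdot\min\left\{d^{(\ell-2)/2},\ k^{(\ell-2)/(\ell-1)},\ (d/n)^{\ell-2}\right\}.$$

## 1 Introduction

In LLP the learner sees individual feature-vectors, but labels are released only as averages over bags. This is a common way to limit the disclosure of user behavior. Often a second population, such as users who have consented to tracking, supplies individual labels under a different feature distribution. Singh et al. (2024) formalized this as *covariate-shifted hybrid LLP* for regression. They proved a bag-to-instance generalization bound and proposed aligning label-weighted feature means across the domains. Their synthetic experiments use Gaussian features in dimension 64, labels from a neural network, and bags of size up to 256. There the source alone is poor, large bags alone are poor, and the combination is markedly better than either.

This raises two questions. What is lost when bags become large, and how much of it can shifted instances restore? Information-theoretic bounds give only part of the answer, since the number of bags they require need not grow with $k$ (Applebaum et al., 2025). We answer both questions for efficient learners in Gaussian multi-index models, the standard model of feature learning. These include every bounded-output neural network whose first hidden layer has constant width.

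The mechanism is as follows. Efficient learners find hidden directions by correlating polynomials of the features with nonlinear transformations of the label. Averaging preserves the label but obscures its powers: a bag is worth one observation of $y$, and only $k^{1-r}$ observations of $y^r$. A covariate shift changes which correlations are nonzero. The learner therefore has many signals of different strengths. A signal too weak to recover a direction can still supply a vanishing correlation with it, which may be enough to make a different signal usable.

Our main contribution is an exact description of when this process stops. It stops at what we call a *barrier*, an assignment of correlation levels to the hidden directions that no signal improves. If there is no barrier, a polynomial-time algorithm learns the model without knowing its link function. If there is one, all low-degree predictors fail. The lower bound is unconditional for that class of predictors. As usual, it is evidence for hardness against general polynomial-time algorithms and not a proof of it.

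## 2 Previous Related Work

*Learning from Label Proportions.* For random bags, Li et al. (2024), Busa-Fekete et al. (2025) and Applebaum et al. (2025) obtained successively better statistical rates. The last of these uses a centered covariance estimator with variance independent of $k$. Our statistic for $r=1$ is a version of it. On the computational side, Saket (2021) proved hardness for worst-case bags, and Brahmbhatt et al. (2023) learned halfspaces over Gaussians. Those two works concern binary labels, whose powers all coincide, so the effect studied here does not arise.

*Multi-index Models.* Methods based on correlations with the untransformed label are governed by the information exponent (Ben Arous et al., 2021) and its multi-index version, the information leap (Abbe et al., 2023). Transforming the label lowers these to the generative exponent (Damian et al., 2024) and the generative leap (Damian et al., 2025). Lee et al. (2024) used powers of the label for this purpose.

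The closest result to ours is that of Damian et al. (2025). They identify the threshold for one fully labeled sample, using tensor unfolding and a low-degree lower bound for detection. Latourelle-Vigeant and Misiakiewicz (2026) treat spherically symmetric inputs, again through detection. For additive Gaussian noise, the exponent of Damian et al. is the case $k=1$, $n=0$ of our criterion. Detection bounds cannot locate the hybrid threshold, because the source can be distinguishable from noise long before prediction is possible.

*Domain Adaptation and Warm Starts.* Cornacchia et al. (2025) showed that random shifts make low-dimensional functions easier to learn. Montanari and Richard (2014) studied side information in tensor PCA. Jones-McCormick et al. (2025) showed that an initial correlation $d^{-\zeta}$ lets online SGD learn a single-index model from about $d^{1+2\zeta(\ell-2)}$ examples. This anticipates the upper bound $d(d/n)^{\ell-2}$ in our single-index corollary. To our knowledge, the matching lower bound, the dependence on $k$ and the general criterion are new.

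*Low-degree Estimation.* Our lower bound starts from the Jensen-inequality and cumulant method of Schramm and Wein (2022), which we apply conditionally on the features. Individual labels carry a constant amount of signal here, so their argument needs a modification (Lemma 4.1). For one hidden direction, our criterion is in the spirit of the potential-monotonicity criterion of Tsirkas et al. (2026) for Gaussian additive models.

## 3 Preliminaries

Fix an integer $p\ge1$, a measurable *link* $g:\mathbb R^p\to[0,1]$, a vector $b\in\mathbb R^p$, and $\sigma,\tau>0$. These stay constant as $d\to\infty$. We assume $g$ is not almost everywhere a function of the projection onto a proper subspace. The unknown is a matrix $W\in\mathbb R^{d\times p}$ with orthonormal columns. In both domains,
$$y=g(W^{\mathsf T}x)+\sigma\xi,\qquad \xi\sim N(0,1)\text{ independent of }x.$$
Target features are $N(0,I_d)$. Source features are $N(\mu,\tau^2I_d)$, where $W^{\mathsf T}\mu=b$. The learner knows both feature distributions.

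*Training Data and Loss.* The learner receives $n$ iid labeled source instances and $m$ independent bags. Each bag $B$ consists of $k$ iid target feature-vectors and their average label $y_B$. The excess target loss of $h$ is
$$\mathcal E(h)=\mathbb E_{x\sim N(0,I_d)}\big(h(x)-g(W^{\mathsf T}x)\big)^2.$$
We measure sizes by exponents $\nu_S,\nu_T,\kappa\ge0$, with $n\approx d^{\nu_S}$, $m\approx d^{\nu_T}$ and $k=\lceil d^\kappa\rceil$.

Replace each source feature-vector by $(x-\mu)/\tau$. We then have two *pools* $\bullet\in\{S,T\}$ of bags with standard Gaussian features. The source has bag size $1$, link $g_S(z)=g(b+\tau z)$ and $\kappa_S=0$. The target has bag size $k$, link $g_T=g$ and $\kappa_T=\kappa$.

*Low-degree Predictors.* A predictor has *degree $D$* if its prediction is a polynomial of total degree at most $D$ in the $n+m$ observed labels. Its coefficients may be arbitrary measurable functions of the test point and all training features, and may depend on $g,b,\sigma,\tau,\mu$. This includes all degree-$D$ polynomials of the entire input.

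*Strengths and Barriers.* Let $\mathrm{He}_j$ be the monic Hermite polynomials and $H_\alpha(z)=\prod_a\mathrm{He}_{\alpha_a}(z_a)$. Let $\mathbf H_j$ be the order-$j$ Hermite tensor. The standard facts (F1)–(F5) that we use are in Appendix A.

For an orthonormal basis $O=(o_1,\dots,o_p)$ of $\mathbb R^p$ and a multi-index $\alpha\neq0$, define the *strength*
$$\lambda_O(\alpha)=\max\Big\{\nu_\bullet-(r-1)\kappa_\bullet\ :\ \bullet\in\{S,T\},\ r\ge1,\ \mathbb E\big[g_\bullet(z)^rH_\alpha(O^{\mathsf T}z)\big]\ne0\Big\},$$
where $z\sim N(0,I_p)$ and $\max\emptyset=-\infty$. A **barrier** is a basis $O$ together with weights $\theta\in[0,\tfrac12]^p\setminus\{0\}$ such that
$$\lambda_O(\alpha)\le 1+\langle\theta,\alpha\rangle-2\theta_a\qquad\text{for all }\alpha\text{ and }a\text{ with }\alpha_a\theta_a>0.\tag{1}$$

To interpret (1), suppose the learner has squared correlation $d^{-\theta_a}$ with each direction $Wo_a$. A coefficient of strength $\lambda$ can be measured with variance $d^{-\lambda}$. Contracting its tensor with the current estimates in all but one position gives a vector whose squared correlation with $Wo_a$ is about $d^{\lambda-1-\langle\theta,\alpha\rangle+\theta_a}$. Condition (1) says that this is no improvement. The right side of (1) is always at least $1/2$.

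### 3.1 Our Contributions

We first show that a barrier stops every low-degree predictor.

**Theorem 3.1.** *Suppose $(O,\theta)$ is a barrier, and let $0<\epsilon\le1/2$. There is $c>0$ such that the following holds. For every large $d$ there are a shift $\mu$ with $\|\mu\|\le\|b\|\sqrt d$ and a distribution over matrices $W$ with $W^{\mathsf T}\mu=b$ for which, if $n\le d^{\nu_S-\epsilon}$ and $m\le d^{\nu_T-\epsilon}$, every predictor of degree at most $d^c$ satisfies*
$$\mathbb E\,\mathcal E(h)\ \ge\ \mathbb E\,\mathrm{Var}\big(g(z)\ \big|\ \langle o_a,z\rangle:\theta_a=0\big)-o(1).$$

The first term on the right is a positive constant. It is the loss of the best predictor that ignores all directions of positive weight. Our second theorem shows that there is no other obstruction.

**Theorem 3.2.** *Suppose there is no barrier, and let $\epsilon>0$. There is a constant $L$ such that for every $\eta>0$ the algorithm of Section 5, with a suitable constant $K$, has the following guarantee. For all large $d$ and all $W,\mu$ in the model, given $n\ge d^{\nu_S+\epsilon}$ and $m\ge d^{\nu_T+\epsilon}$, it outputs $h$ with $\mathcal E(h)\le\eta$ with probability at least $1-\eta$. It uses $O((n+mk)d^L)$ arithmetic operations and depends on $g$ only through $L$ and $K$. If $\nu_S\le1/2$, no source data is needed.*

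Decreasing $\nu_S$ or $\nu_T$ preserves barriers. Let $\nu^*$ be the supremum of the $\nu_T$ that admit one. By the two theorems, $m^*=d^{\nu^*}$ is the threshold number of bags, up to factors $d^{\epsilon}$ in $n$ and $m$. We state three consequences, proved in Section 7.

**Corollary 3.3.** *Let $p=1$, and let $\ell\ge3$ be the least $j\ge1$ with $\mathbb E[g\,\mathrm{He}_j]\neq0$. Suppose $\mathbb E[zg(z)^2]\ne0$ and $\mathbb E[zg_S(z)]\ne0$. For $\nu_S<1$,*
$$\nu^*=1+(\ell-2)\min\Big\{\frac12,\ \frac{\kappa}{\ell-1},\ 1-\nu_S\Big\}.$$
*For every $\ell\geq 3$, some ReLU network with one hidden layer satisfies these assumptions for all $b$ outside a discrete set.*

For instance, take $\ell=6$ and $k=d^3$. Adding $d^{0.9}$ source instances, far fewer than the number of unknowns, lowers the threshold from $d^3$ bags to $d^{1.4}$.

For a proper subspace $U\subset\mathbb R^p$, consider the least degree of a mean-zero polynomial $Q(z_{U^\perp})$ with $\mathbb E[gQ\mid z_U]\not\equiv0$. Its maximum over $U$ is the information leap $\ell_{\rm inf}$. Allowing any power of $g$ in place of $g$ gives the generative leap $\ell_{\rm gen}$. The bag size moves the threshold from one to the other.

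**Corollary 3.4.** *Let $\nu_S\le1/2$. For every link, $\nu^*=\max\{1,\ell_{\rm gen}/2\}$ when $\kappa=0$, and $\nu^*=\max\{1,\ell_{\rm inf}/2\}$ when $\kappa\ge\ell_{\rm inf}/2$.*

With two hidden directions, each pool can be impossible to replace by any prescribed polynomial amount of the other.

**Corollary 3.5.** *For every $A\ge1$ there is a model with $p=2$ and $\kappa=A$ that has barriers at $(\nu_S,\nu_T)=(A,0.99)$ and $(0.99,A)$, but none at $(1,1)$.*

## 4 Proof of Theorem 3.1

We hide random signs in the directions of positive weight. We first bound the advantage of any low-degree predictor by the coefficients of a ratio of two power series. The barrier controls the Hermite components of these series. After discarding components of very high degree, we expand in the hidden signs. The surviving terms form connected graphs, and we sum them by applying (1) along a spanning tree.

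We may take $D=\lfloor d^c\rfloor$. The constants $C,c_1,c_2>0$ below do not depend on $c$, and $C$ may change between occurrences. We choose $c$ sufficiently small and take $d$ large.

**The hard instances.** By rotating $g$ and $b$, assume $O=I_p$. Let $P=\{a:\theta_a>0\}$ and $d_0=\lfloor d/p\rfloor$. Choose disjoint sets $I_a\subset[d]\setminus[p]$ of size $d_0-1$ for $a\in P$, and let $I$ be their union. For uniform $s\in\{\pm1\}^I$, the columns of $W$ are
$$w_a=e_a\quad(a\notin P),\qquad w_a=d_0^{-1/2}\Big(e_a+\sum_{v\in I_a}s_ve_v\Big)\quad(a\in P).$$
The vector $\mu=\sum_{a\notin P}b_ae_a+\sqrt{d_0}\sum_{a\in P}b_ae_a$ satisfies $W^{\mathsf T}\mu=b$ for every $s$.

Write $z(x)=W^{\mathsf T}x=(t(x),z_P(x))$, where $t(x)=(x_a)_{a\notin P}$ does not depend on $s$. For a function of $z$, the notation $\mathbb E[\,\cdot\mid t]$ means integration over a standard Gaussian $z_P$.

Call the test point *unit* $0$, and call the source instances and target bags units $1,\dots,n+m$. Unit $i$ has a set $B_i$ of feature-vectors and a link $g_i$. Let $N_i\in\{n,m\}$ be the size of its pool, with $N_0=1$. The collection $X$ of all features, including the test point, is independent of $s$.

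For each unit define a series $\Gamma_i(u)=\sum_{r\ge0}G_{i,r}u^r$ and weights $\Omega_{i,r}$, with $G_{i,0}=\Omega_{i,0}=1$. If $B_i=\{x\}$, set for $r\ge1$
$$G_{i,r}=g_i(z(x))^r-\mathbb E[g_i^r\mid t(x)],\qquad \Omega_{i,r}=e^{4/\sigma^2}D.$$
If $|B_i|=k>1$, set
$$\Gamma_i(u)=\prod_{x\in B_i}\frac{\exp\big(ug(z(x))/(\sigma\sqrt k)\big)}{\mathbb E\big[\exp\big(ug/(\sigma\sqrt k)\big)\mid t(x)\big]},\qquad\Omega_{i,r}=D^r.$$
In both cases $\Omega_{i,r+r'}\le\Omega_{i,r}\Omega_{i,r'}$. With $\Gamma=\prod_{i\ge1}\Gamma_i(u_i)$ and $\Omega_{\mathbf r}=\prod_{i\ge1}\Omega_{i,r_i}$, define
$$R=\frac{\mathbb E_s[G_{0,1}\Gamma]}{\mathbb E_s[\Gamma]}=\sum_{\mathbf r}R_{\mathbf r}u^{\mathbf r},\qquad \Psi=\sum_{|\mathbf r|\le D}\Omega_{\mathbf r}R_{\mathbf r}^2 .$$
The ratio is a formal power series, and $\Psi$ is a function of $X$.

**Reduction to the series.**

**Lemma 4.1.** *Every degree-$D$ predictor satisfies $\mathbb E\,\mathcal E(h)\ge\mathbb E\,G_{0,1}^2-\mathbb E\Psi$.*

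*Proof.* Condition on $X$ throughout. We first find, for each training unit, polynomials $\phi_0,\dots,\phi_D$ in its label that do not depend on $s$, have $\deg\phi_l=l$, and satisfy the following for every $f=\sum_lf_l\phi_l$:
$$\mathbb E[f\mid s]=\sum_lf_lG_{i,l},\qquad \mathbb E[f^2\mid s]\ge\sum_{r=0}^D\Omega_{i,r}^{-1}\Big(\sum_{l\ge r}f_lG_{i,l-r}\Big)^2.\tag{2}$$

For a bag of size $k>1$, let $Y=\sqrt k\,y_B/\sigma$, and let $Z(u)$ be the denominator of $\Gamma_i$. Define
$$\sum_lu^l\phi_l=\frac{e^{uY-u^2/2}}{Z(u)}=\Gamma_i(u)\,e^{u\xi-u^2/2},$$
where $\xi$ is the standard Gaussian noise in $Y$. Then $f=\sum_r\big(\sum_{l\ge r}f_lG_{i,l-r}\big)\mathrm{He}_r(\xi)/r!$. Since $r!\le D^r$, this gives (2).

For a single instance, take $\phi_0=1$ and $\phi_l=\sigma^l\mathrm{He}_l(y/\sigma)-\mathbb E[g_i^l\mid t]$ for $l\ge1$. Write $y=\gamma+\sigma\xi$ with $\gamma\in[0,1]$. The identity
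$$\sigma^l\mathrm{He}_l(y/\sigma)=\sum_r\binom lr\gamma^{l-r}\sigma^r\mathrm{He}_r(\xi)$$
gives the first part of (2). It also gives $\mathrm{Var}(f\mid s)=\sum_{r\ge1}r!\,\sigma^{2r}q_r^2$, where the $q_r$ are defined by $\sum_{l\ge1}f_lu^l=\sum_rq_r(u-\gamma)^r$. By Cauchy–Schwarz,
$$\sum_{l\ge1}|f_l|\le\sum_{r\ge1}2^r|q_r|\le\big(e^{4/\sigma^2}\mathrm{Var}(f\mid s)\big)^{1/2}.$$
Since $|G_{i,l}|\le1$, the terms $r\ge1$ in (2) sum to at most $\mathrm{Var}(f\mid s)$. The term $r=0$ is $\mathbb E[f\mid s]^2$. This proves (2).

Now let $f=h(x_0)-\mathbb E[g\mid t(x_0)]$, where $x_0$ is the test point. The prediction error is $f-G_{0,1}$. Expand $f=\sum_{|\mathbf l|\le D}f_{\mathbf l}\prod_i\phi_{i,l_i}$. Define a linear functional on power series by $\Lambda(u^{\mathbf l})=f_{\mathbf l}$, with value zero in degrees above $D$.

The labels are independent given $s$, and inequalities between positive semidefinite forms are preserved by tensor products. So (2) and Jensen's inequality give
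$$\mathbb E[f\mid s]=\Lambda(\Gamma),\qquad \mathbb Ef^2\ge\sum_{|\mathbf r|\le D}\Omega_{\mathbf r}^{-1}\Lambda(u^{\mathbf r}\,\mathbb E_s\Gamma)^2.$$
Consequently
$$\mathbb E[fG_{0,1}]=\Lambda(R\,\mathbb E_s\Gamma)=\sum_{|\mathbf r|\le D}R_{\mathbf r}\Lambda(u^{\mathbf r}\,\mathbb E_s\Gamma)\le(\Psi\,\mathbb Ef^2)^{1/2}.$$
Thus $\mathbb E(f-G_{0,1})^2\ge\mathbb EG_{0,1}^2-\Psi$. Now average over $X$. ∎

Since $\mathbb EG_{0,1}^2=\mathbb E\,\mathrm{Var}(g\mid t)$, it remains to prove $\mathbb E\Psi=o(1)$.

**Hermite components.** Each $G_{i,r}$ is a fixed function of $(z(x))_{x\in B_i}$. Expand it in Hermite polynomials of the variables $z_P(x)$, with coefficients depending on the $t(x)$. For $\beta\in\mathbb N^P$, let $G_{i,r,\beta}$ collect the terms whose total degree in $(z_a(x))_{x\in B_i}$ is $\beta_a$ for each $a$. For $r\ge1$ the component $\beta=0$ vanishes. Let $V_{i,r,\beta}$ be the essential supremum of $\mathbb E[G_{i,r,\beta}^2\mid t]$.

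**Lemma 4.2.** *There is $c_1>0$ such that, for $1\le r\le D$ and $\beta_a>0$,*
$$\Omega_{i,r}V_{i,r,\beta}\le D^{C|\beta|}\,d^{\langle\theta,\beta\rangle-c_1|\beta|}\min\{1,\ d^{1-2\theta_a}/N_i\}.$$

*Proof.* Put $\Delta=d^{1-\epsilon+\langle\theta,\beta\rangle-2\theta_a}$, which is at least $1$. We first show
$$\Omega_{i,r}V_{i,r,\beta}\le D^{C|\beta|}\min\{1,\Delta/N_i\}.\tag{3}$$

Consider a polynomial of degree at most $l$ in $g_\bullet$, with coefficients depending on $t$. Suppose it has a nonzero Hermite coefficient at some $\beta'\le\beta$ with $\beta'_a>0$. Then $\mathbb E[g_\bullet^{l'}H_{\beta'}(z_P)\mid t]\not\equiv0$ for some $1\le l'\le l$. Expanding this function of $t$ gives an $\alpha$ that agrees with $\beta'$ on $P$ and has $\mathbb E[g_\bullet^{l'}H_\alpha]\ne0$. By (1), every unit $i$ of that pool satisfies
$$N_i\,|B_i|^{1-l}\le\Delta.\tag{4}$$

For a single instance we have $V_{i,r,\beta}\le1$. If it is nonzero then $N_i\le\Delta$, by (4) or because $N_0=1$. This gives (3).

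For a bag of size $k>1$, write $e^{ug}/\mathbb E[e^{ug}\mid t]=1+\sum_{l\ge1}\psi_lu^l$. Each $\psi_l$ is a polynomial of degree at most $l$ in $g$, and $\mathbb E[\psi_l\mid t]=0$. The ratio has modulus at most $2$ for complex $|u|\le1/4$, so $|\psi_l|\le8^l$ by Cauchy's estimate. We have
$$G_{i,r}=(\sigma\sqrt k)^{-r}\sum_{B'\subseteq B_i}\ \sum_{\substack{l_x\ge1\ (x\in B')\\ \sum l_x=r}}\ \prod_{x\in B'}\psi_{l_x}(z(x)).\tag{5}$$
Different sets $B'$ involve disjoint sets of Hermite polynomials, and each inner sum is at most $16^r$ in absolute value. Hence
$$\Omega_{i,r}V_{i,r,\beta}\le\sum_j(256D/\sigma^2)^rk^{j-r}\le\sum_jD^{2j}(D^2/k)^{r-j},$$
where $j$ ranges over the sizes of the sets $B'$ that contribute to component $\beta$.

Each such $j$ is at most $|\beta|$. Moreover, some factor $\psi_{l_x}$ of a contributing term has positive degree in direction $a$, and $l_x-1\le r-j$. So (4) gives $mk^{j-r}\le\Delta$. Here $\kappa>0$, so we may assume $D^2\le k$. With $r_0=\lceil\nu_T/\kappa\rceil$, separating the cases $r-j\le r_0$ and $r-j>r_0$ gives
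$$(D^2/k)^{r-j}\le D^{2r_0}\max\{k^{j-r},1/m\}\le D^{2r_0}\min\{1,\Delta/m\}.$$
This proves (3).

Finally, let $\vartheta=\min_{a\in P}\theta_a$, $j_0=2\max\{1,\nu_S,\nu_T\}/\vartheta$ and $c_1=\min\{\vartheta/2,\epsilon/j_0\}$. Then $d^{\langle\theta,\beta\rangle-c_1|\beta|}\ge d^{\vartheta|\beta|/2}\ge1$. If $|\beta|\le j_0$, the lemma follows from (3) and $c_1|\beta|\le\epsilon$. Otherwise $d^{\vartheta|\beta|/2}\ge N_i$, and the bound $D^{C|\beta|}$ from (3) suffices. ∎

**Truncation.** Let $J=D^3$. Define $\widetilde R$ and $\widetilde\Psi$ by replacing every $G_{i,r}$ with $r\ge1$ by $\widetilde G_{i,r}=\sum_{|\beta|\le J}G_{i,r,\beta}$.

For independent signs $s,s'$, put $\rho_a=\langle w_a(s),w_a(s')\rangle$. Let $Q$ be any fixed square-integrable function of the vectors $z(x)$, with components $Q_\beta$ defined as above. Different columns of $W$ have disjoint supports, so (F2) gives
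$$\mathbb E_X[Q(s)Q(s')\mid t]=\sum_\beta\mathbb E[Q_\beta^2\mid t]\prod_{a\in P}\rho_a^{\beta_a}.\tag{6}$$

**Lemma 4.3.** $|\mathbb E\Psi-\mathbb E\widetilde\Psi|=o(1)$.

*Proof.* Expand
$$R=\mathbb E_s[G_{0,1}\Gamma]\sum_{l\ge0}(1-\mathbb E_s\Gamma)^l.\tag{7}$$
For $|\mathbf r|\le D$, this writes $R_{\mathbf r}$ as a signed sum of at most $(D+1)^D$ products of at most $D+1$ *blocks*. A block has the form $M=\mathbb E_sQ$, where $Q=\prod G_{i,r_i'}$ is a product over distinct units and $\sum r_i'\le D+1$. By (5), $|Q|\le d^{CD}$.

The truncated product $\widetilde Q$ keeps a subset of the Hermite terms of $Q$. It keeps all terms of total degree at most $J$, and none above $J'=J(D+1)\le d^{1/3}$.

For $j\le J'$, (F4) gives $\|\rho_a\|_j\le2\sqrt{j/d_0}\le d^{-1/4}$. By Hölder's inequality and $|\rho_a|\le1$,
$$\mathbb E\prod_a|\rho_a|^{\beta_a}\le d^{-\min\{|\beta|,J'\}/4}.$$
Averaging (6) over $s,s'$ therefore gives $\|M-\widetilde M\|_2\le d^{CD-J/8}$. It also shows that, given $t$, the degree-$j$ part of $\widetilde M$ has $L^2$ norm at most $d^{CD-j/8}$. Applying (F3) with $q=4D+4\le d^{1/5}$ gives $\|\widetilde M\|_q\le2d^{CD}$.

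Replace the blocks in $R_{\mathbf r}^2$ one at a time and apply Hölder's inequality. This yields $|\mathbb ER_{\mathbf r}^2-\mathbb E\widetilde R_{\mathbf r}^2|\le d^{CD^2-J/8}$. Since $\sum_{|\mathbf r|\le D}\Omega_{\mathbf r}\le d^{CD}$ and $J=D^3$, the lemma follows. ∎

**Expansion in the hidden signs.** Write $\widetilde G_{i,r}=\sum_A\widehat G_{i,r,A}\,s^A$, where $s^A=\prod_{v\in A}s_v$, $A\subseteq I$ and $|A|\le J$. The coefficients depend only on the features of unit $i$. For $v\in I_a$, put $\theta_v=\theta_a$.

**Lemma 4.4.** *There is $c_2>0$ such that, for $1\le r\le D$,*
$$\Omega_{i,r}^{1/2}\,\|\widehat G_{i,r,A}\|_{2D+2}\le d^{-c_2(|A|+1)}\prod_{v\in A}d^{-(1-\theta_v)/2}.$$
*For any one $v\in A$, the bound remains true with the additional factor $(d^{1-2\theta_v}/N_i)^{1/2}$ on the right.*

*Proof.* By (6), the coefficient of $s^A$ in $G_{i,r,\beta}$ has second moment, given $t$, at most
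$$V_{i,r,\beta}\ \mathbb E\Big[s^A(s')^A\prod_a\rho_a^{\beta_a}\Big].$$
Substitute $\rho_a=(1+\sum_{v\in I_a}s_vs_v')/d_0$ and expand. The expectation is $d_0^{-|\beta|}$ times the number of terms in which the coordinates used an odd number of times are exactly those of $A$. It vanishes unless $\beta_a\ge|A\cap I_a|$ for all $a$.

Such a term uses at most $(|\beta|-|A|)/2$ coordinates outside $A$. So there are at most $d^{(|\beta|-|A|)/2}(|\beta|+1)^{|\beta|}$ such terms. For $|\beta|\le J$, the expectation is therefore at most $D^{C|\beta|}d^{-|A|-(|\beta|-|A|)/2}$. Because all weights are at most $1/2$, we also have
$$\langle\theta,\beta\rangle\le\sum_{v\in A}\theta_v+(|\beta|-|A|)/2.$$
By Lemma 4.2 and (F3), applied given $t$, component $\beta$ contributes at most
$$\big(D^Cd^{-c_1/2}\big)^{|\beta|}\prod_{v\in A}d^{-(1-\theta_v)/2}$$
to the left side of the lemma. The additional factor is available because $v\in A\cap I_a$ forces $\beta_a>0$. Sum over $|\beta|\ge\max\{1,|A|\}$, noting that at most $p^j$ indices have $|\beta|=j$. For small $c$ this gives the claim with $c_2=c_1/8$. ∎

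**Summing over connected terms.** Regard $\widetilde R_{\mathbf r}$ as a polynomial in indeterminates $\widehat G_{i,r,A}$. Each monomial has one factor from unit $0$ and at most $D$ other factors. By (7), the coefficient of a monomial with $j$ factors has absolute value at most $(D+1)^j$.

Associate with a monomial the bipartite graph joining unit $i$ to coordinate $v$ whenever some factor $\widehat G_{i,r,A}$ has $v\in A$. Its vertices are the units and coordinates that occur in the monomial. A monomial with nonzero coefficient has two properties.

1. *Every coordinate is adjacent to at least two units.* A block in (7) has at most one factor from each unit. Its expectation over $s$ vanishes unless every coordinate occurs in it an even number of times.
2. *The graph is connected.* Set all indeterminates outside the monomial to zero, which does not change its coefficient. The units outside the component of unit $0$ now depend on signs independent of the rest. Their factor cancels between the numerator and denominator of $\widetilde R$, so they cannot occur.

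Expand $\mathbb E\widetilde\Psi$ as a sum over pairs of such monomials. Negating coordinate $v$ in all features of unit $i$ preserves the law of $X$, and it negates exactly those $\widehat G_{i,r,A}$ with $v\in A$. A pair therefore contributes only if each coordinate occurs an even number of times among the factors of each unit.

Fix a contributing pair, and let its *length* be $\ell=\sum(|A|+1)$, summed over all its factors. In the union of its two graphs, every coordinate $v$ has degree $\delta_v\ge2$ and occurs in at least $2\delta_v$ factors.

Take a spanning tree of this union, rooted at unit $0$. Every other unit $i$ has a parent coordinate $v(i)$, which occurs in at least two of its factors. Apply Hölder's inequality and Lemma 4.4, using the additional factor for $v(i)$ in exactly two factors of each unit $i\neq0$. Since the weights $\Omega$ are submultiplicative, the pair contributes at most
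$$(D+1)^\ell d^{-c_2\ell}\prod_vd^{-(1-\theta_v)\delta_v}\prod_{i\ne0}\frac{d^{1-2\theta_{v(i)}}}{N_i}.$$
Coordinate $v$ is the parent of at most $\delta_v-1$ units. Its total exponent of $d$ is thus at most
$$-(1-\theta_v)\delta_v+(1-2\theta_v)(\delta_v-1)=-1-\theta_v(\delta_v-2)\le-1.$$
If the pair involves $j$ coordinates, its contribution is at most $(D+1)^\ell d^{-c_2\ell}\,d^{-j}\prod_{i\ne0}N_i^{-1}$.

The *shape* of a pair is obtained by listing its factors and renaming units and coordinates in order of first appearance, while recording the pool of each unit. At most $d^j\prod_{i\ne0}N_i$ pairs have a given shape.

A shape of length $\ell$ is encoded by a word of length $\ell$. Each factor contributes one symbol recording its monomial, unit name, pool and $r$, followed by the names of its coordinates. There are $O(D^2+DJ)\le D^5$ symbols. Hence
$$\mathbb E\widetilde\Psi\le\sum_{\ell\ge1}\big(D^7d^{-c_2}\big)^\ell=o(1)$$
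when $c<c_2/7$. With Lemmas 4.1 and 4.3, this proves Theorem 3.1. ∎

## 5 Proposed Method

Like the alignment loss of Singh et al. (2024), our method is built from feature means weighted by bag-labels. We use Hermite features and powers of centered bag-labels. The centering uses the root-of-unity formula for cumulants of Good (1975).

Fix a pool with bag size $k_\bullet$, and integers $j,r\ge1$. For a bag $B$, put $Y_B=k_\bullet y_B$ and $\Phi_B=\sum_{x\in B}\mathbf H_j(x)$. Let $\omega$ be a primitive $(r+1)$-th root of unity. From $r+1$ bags form
$$\frac1{(r+1)k_\bullet}\,\mathrm{Re}\bigg[\Big(\sum_{l=0}^r\omega^lY_{B_l}\Big)^r\ \sum_{l=0}^r\omega^l\Phi_{B_l}\bigg].\tag{8}$$
Let $\widehat T_{\bullet,j,r}$ be the average of (8) over disjoint groups of bags from a *batch*, meaning a fixed constant fraction of the pool. Define
$$\zeta_{\bullet,j,r}=\frac{d^r}{du^r}\,\frac{\mathbb E[e^{ug_\bullet(z)}\mathbf H_j(z)]}{\mathbb E[e^{ug_\bullet(z)}]}\bigg|_{u=0}.$$
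This tensor equals $\mathbb E[g_\bullet^r\mathbf H_j]$ plus a linear combination of the tensors $\mathbb E[g_\bullet^l\mathbf H_j]$ with $1\le l<r$.

**Lemma 5.1.** *We have $\mathbb E\widehat T_{\bullet,j,r}=W^{\otimes j}\zeta_{\bullet,j,r}$. For every tensor $A$ of Frobenius norm one, the sample sizes of Theorem 3.2 give*
$$\mathrm{Var}\langle\widehat T_{\bullet,j,r},A\rangle=O\big(d^{-\nu_\bullet-\epsilon+(r-1)\kappa_\bullet}\big).$$

*Proof.* Call the two sums in (8) $Y^*$ and $\Phi^*$. A joint cumulant of order $q$ of these variables equals $k_\bullet\sum_l\omega^{lq}$ times the corresponding cumulant of $(y,\mathbf H_j(x))$. It vanishes for $1\le q\le r$. The moment-cumulant formula therefore gives
$$\mathbb E[(Y^*)^r\Phi^*]=(r+1)k_\bullet\ \mathrm{cum}(y,\dots,y,\mathbf H_j(x)).$$
The independent label noise drops out of this cumulant. By (F1), the cumulant equals $W^{\otimes j}\zeta_{\bullet,j,r}$.

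Both $Y^*$ and $\langle\Phi^*,A\rangle$ are sums of $k_\bullet$ iid centered variables. By (F1) and (F3), each moment of these variables is bounded independently of $d$. By (F4) and Hölder's inequality, the inner product of (8) with $A$ has second moment $O(k_\bullet^{r-1})$. Averaging over the batch proves the claim. ∎

The algorithm has integer parameters $L$ and $K$. It splits each available pool into $2L^3+1$ batches of equal size, up to rounding.

1. Start a list with $K$ independent uniform unit vectors in $\mathbb R^d$.
2. Repeat the following for $L$ rounds. For each pool and all $j,r\le L$, compute two copies of $\widehat T_{\bullet,j,r}$ from fresh batches. For each $1\le q\le j$ and each choice of $v_{q+1},\dots,v_j$ from the list, contract the last $j-q$ positions of both copies with these vectors. View the results as $d\times d^{q-1}$ matrices $M$ and $M'$.
   - If $q=1$, append $M$ to the list.
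   - If $q\ge2$, append $MM'^{\mathsf T}v$ for every $v$ in the list.

   Only vectors present at the start of the round are used as inputs. New vectors are normalized, and zero vectors are discarded.
3. Let $\Pi$ be the orthogonal projection onto the span of the list. Using the last target batch, with mean label $\bar y$, output
$$h(x)=\bar y+\sum_{j=1}^K\frac1{j!}\big\langle\Pi^{\otimes j}\widehat T_{T,j,1},\ \mathbf H_j(x)\big\rangle.$$

The case $q\ge2$ is tensor unfolding (Montanari and Richard, 2014). Independent batches remove the diagonal terms, as the U-statistic of Damian et al. (2025) does. The length of the list is bounded in terms of $L$ and $K$, so Step 3 can be computed in a subspace of constant dimension. The total cost is $O((n+mk)d^L)$.

## 6 Proof of Theorem 3.2

We record the best correlation that the algorithm attains in each direction. If any of these remained polynomially small, they would define a barrier. A second use of the hypothesis then gives recovery of all directions.

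Let $\varrho>0$. Call a unit vector $u\in\mathbb R^p$ *$\varrho$-reachable* if there is $L_0$ with the following property. For every $L\ge L_0$ and $\eta>0$, for all large $K$ and then all large $d$, with probability at least $1-\eta$ the list after round $L_0$ contains a vector $v$ with
$$\|W^{\mathsf T}v\|^2\ge d^{-\varrho},\qquad\Big\|\frac{W^{\mathsf T}v}{\|W^{\mathsf T}v\|}-u\Big\|\le\eta.$$
Call $u$ *recoverable* if the same holds with the requirement $\|v-Wu\|\le\eta$. By rotation invariance, these probabilities do not depend on $W$.

Every unit vector is $\varrho$-reachable for $\varrho>1$. Indeed, for each initial vector $v$, the direction of $W^{\mathsf T}v$ is uniform and $\|W^{\mathsf T}v\|^2$ is of order $1/d$.

**One step of the algorithm.**

**Lemma 6.1.** *Let $1\le q\le j$, and let $u_l$ be $\varrho_l$-reachable for $q<l\le j$. Suppose the $p\times p^{q-1}$ matrix $Z=\zeta_{\bullet,j,r}(\cdot,\dots,\cdot,u_{q+1},\dots,u_j)$ is nonzero. Put*
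$$\lambda=\nu_\bullet+\epsilon-(r-1)\kappa_\bullet-\sum_{l>q}\varrho_l.$$

*(a) If $q=1$ and $\lambda>0$, then $Z/\|Z\|$ is $\varrho$-reachable for every $\varrho>\max\{0,1-\lambda\}$. It is recoverable if $\lambda>1$.*

*(b) If $q\ge2$ and $\lambda>q/2$, then every unit eigenvector of $ZZ^{\mathsf T}$ with positive eigenvalue is $\varrho$-reachable for every $\varrho>0$.*

*Proof.* Condition on the earlier rounds. Choose list vectors $v_l$ witnessing the reachability of the $u_l$ to an accuracy $\eta'$, which may be taken arbitrarily small. Divide $M$ and $M'$ by $\prod_l\|W^{\mathsf T}v_l\|$, which does not change the normalized output. By Lemma 5.1,
$$M=F+E,\qquad M'=F+E',\qquad F=WZ'(W^{\otimes(q-1)})^{\mathsf T},$$
where $\|Z'-Z\|=O(\eta')$. The errors $E$ and $E'$ are independent, and every unit linear functional of either has second moment $O(d^{-\lambda})$. The bounds in probability below follow from Markov's inequality.

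For (a), we have $\|W^{\mathsf T}E\|^2=O_{\mathbb P}(d^{-\lambda})$ and $\|E\|^2=O_{\mathbb P}(d^{1-\lambda})$. Both claims follow by normalizing $WZ'+E$.

For (b), write $\lambda=q/2+\delta$, so that $\lambda\ge1+\delta$. Suppose the eigenvector $u$ is $\varrho$-reachable with $\varrho\le1+\delta/2$. Let $v$ be a witness from the earlier rounds. Put $\chi=\|W^{\mathsf T}v\|$ and $a=M'^{\mathsf T}v$. Then $\|a\|^2=O_{\mathbb P}(\chi^2+d^{q-1-\lambda})$ and
$$Ma=FF^{\mathsf T}v+FE'^{\mathsf T}v+Ea.$$
The matrix $F$ has bounded rank and norm, and $E$ is independent of $a$. Therefore
$$\|FE'^{\mathsf T}v\|^2=O_{\mathbb P}(d^{-\lambda}),$$
$$\|W^{\mathsf T}Ea\|^2=O_{\mathbb P}(d^{-\lambda}\chi^2+d^{-1-2\delta}),\qquad\|Ea\|^2=O_{\mathbb P}(d^{1-\lambda}\chi^2+d^{-2\delta}).$$
Since $\chi^2\ge d^{-1-\delta/2}$, we obtain
$$W^{\mathsf T}Ma=Z'Z'^{\mathsf T}W^{\mathsf T}v+o_{\mathbb P}(\chi),\qquad\|Ma\|^2=O_{\mathbb P}(\chi^2+d^{-2\delta}).$$
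The vector $Z'Z'^{\mathsf T}W^{\mathsf T}v$ has norm of order $\chi$ and direction within $O(\eta')$ of $u$. Thus $u$ is $\varrho'$-reachable for every $\varrho'>\max\{0,\varrho-2\delta\}$. Start from $\varrho=1+\delta/2$ and repeat this step finitely many times. ∎

**All directions are reachable.** For $0<\varrho<1/2$, let $U_\varrho$ be the span of the $\varrho$-reachable vectors, and set $U_{1/2}=\mathbb R^p$. These subspaces increase with $\varrho$. Choose an orthonormal basis $O$ in which each of them is spanned by an initial segment. Put $\theta_a=\inf\{\varrho:o_a\in U_\varrho\}$. Then $o_a\in U_\varrho$ for $\varrho>\theta_a$, and $o_a\perp U_\varrho$ for $\varrho<\theta_a$.

Suppose $\theta\ne0$. Since $(O,\theta)$ is not a barrier, some $\alpha$, pool $\bullet$ and power $r$ violate (1). List the indices of $\alpha$, with multiplicity, as $a_1,\dots,a_j$ in order of decreasing weight. Take the least $r$ for which this coefficient of $g_\bullet^r$ is nonzero. Then
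$$\zeta_{\bullet,j,r}(o_{a_1},\dots,o_{a_j})\ne0,\qquad\nu_\bullet-(r-1)\kappa_\bullet>1+\sum_l\theta_{a_l}-2\theta_{a_1}.\tag{9}$$

Let $q$ be the number of positions with weight $1/2$, or $q=1$ if there are none. Choose $0<\delta\le\epsilon/j$ with $\theta_{a_l}+\delta<1/2$ for all $l>q$. By multilinearity, we can replace each $o_{a_l}$ with $l>q$ by a $(\theta_{a_l}+\delta)$-reachable vector while keeping the first expression in (9) nonzero.

The resulting matrix $Z$ of Lemma 6.1 satisfies $o_{a_1}^{\mathsf T}Z\ne0$, and its exponent satisfies $\lambda>1+(q-2)\theta_{a_1}$. For $q=1$ this reads $\lambda>1-\theta_{a_1}$. For $q\ge2$ it reads $\lambda>q/2$. In either case Lemma 6.1 places the column space of $Z$ inside $U_\varrho$ for some $\varrho<\theta_{a_1}$. This contradicts $o_{a_1}\perp U_\varrho$. Hence $\theta=0$, and $U_\varrho=\mathbb R^p$ for all $\varrho$.

**All directions are recovered.** Suppose a unit vector $o_1$ is orthogonal to every recoverable vector. Complete it to an orthonormal basis, and take $\theta=(\delta,0,\dots,0)$ with $\delta=\min\{\epsilon,1\}/2$. This is not a barrier, so (9) holds with $a_1=1$, and its right side is at least $1-\delta$.

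Replace the other positions by $(\delta/j)$-reachable vectors, again keeping the value nonzero. Lemma 6.1(a) applies with $\lambda>1+\epsilon-2\delta\ge1$. It gives a recoverable vector that is not orthogonal to $o_1$, a contradiction.

The recoverable vectors therefore span $\mathbb R^p$. Fix $L$ large enough for a basis of them. For every $\eta'>0$ and all large $K$ and $d$, we then have $\|\Pi W-W\|\le\eta'$ with probability at least $1-\eta'$.

The right side of the inequality in (9) is always at least $1/2$. So the argument never uses the source when $\nu_S\le1/2$.

**The final predictor.** Let $T_j=W^{\otimes j}\zeta_{T,j,1}$. By (F1),
$$\mathcal E(h)=(\bar y-\mathbb Eg)^2+\sum_{j=1}^K\frac{\|\Pi^{\otimes j}\widehat T_{T,j,1}-T_j\|^2}{j!}+\sum_{j>K}\frac{\|T_j\|^2}{j!}.$$
The projection $\Pi$ has bounded rank and is independent of the last batch. So the sampling errors are $o_{\mathbb P}(1)$ by Lemma 5.1. Also $\|\Pi^{\otimes j}T_j-T_j\|\le\min\{1,j\eta'\}\|T_j\|$.

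The numbers $\|T_j\|^2/j!$ do not depend on $d$ and sum to $\mathrm{Var}(g)$. Taking $\eta'$ small, then $K$ large, and then $d$ large gives $\mathcal E(h)\le\eta$ with probability at least $1-\eta$. This proves Theorem 3.2. ∎

## 7 Results & Inferences

**1. The thresholds above $d$ are computational.** Suppose $g$ is known and time is unlimited. A candidate $h'(x)=g(W'^{\mathsf T}x)$ has $\mathcal E(h')=2\mathrm{Var}(g)-2\mathrm{Cov}(y,h')$. Statistic (8), with $r=1$ and $\Phi_B=\sum_{x\in B}h'(x)$, estimates this covariance with variance $O(1)$. By (F1),
$$\mathcal E(h')\le\sum_j\min\{2,\,j\|W-W'\|\}^2\,\|T_j\|^2/j!.$$
So a net of $e^{O(d)}$ candidates suffices for any fixed accuracy. Median-of-means and a union bound select a good candidate from $O(d)$ bags, for every $k$ and with no source data.

**2. Source labels multiply the value of bags (proof of Corollary 3.3).** The assumptions give $\lambda(1)=\max\{\nu_S,\nu_T-\kappa\}$. Conditions (1) at $\alpha=1$ and $\alpha=\ell$ require
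$$\nu_S\le1-\theta,\qquad\nu_T-\kappa\le1-\theta,\qquad\nu_T\le1+(\ell-2)\theta.$$
These imply all the other conditions, since the right side of (1) increases with $\alpha$ and the target coefficients with $r=1$ vanish below degree $\ell$. Thus a barrier exists exactly when $\theta^*=\min\{1/2,\,1-\nu_S,\,1-\nu_T+\kappa\}$ is positive and $\nu_T\le1+(\ell-2)\theta^*$. Solving for the supremum of $\nu_T$ gives the formula.

For an example, consider continuous piecewise linear functions $\varphi$ supported in $[0,1]$. No nonzero polynomial is orthogonal to all of them. So one of them has $\mathbb E[\varphi\,\mathrm{He}_j]=0$ for $j<\ell$ and $\mathbb E[\varphi\,\mathrm{He}_\ell]\ne0$. For small $\delta>0$, the link $g=\frac12+\delta\varphi$ is a ReLU network with values in $[0,1]$, and $\mathbb E[zg^2]=\delta^2\mathbb E[z\varphi^2]>0$. Finally,
$$\mathbb E[zg(b+\tau z)]=\tau\,\frac{d}{db}\mathbb E\,g(b+\tau z)$$
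is analytic in $b$, and is not identically zero for any bounded nonconstant $g$. Its zeros are therefore discrete. ∎

**3. Large bags remove the benefit of label transformations (proof of Corollary 3.4).** Let $\ell$ be the relevant leap. Call a coefficient *visible* if it is nonzero for some power of $g$ in the first case, or for $g$ itself in the second. Visible coefficients have strength at least $\nu_T$.

Suppose $\nu_T>\max\{1,\ell/2\}$. Given any $(O,\theta)$ with $\theta\ne0$, let $U$ be the span of the directions of weight zero. Some visible coefficient has degree $j\in[1,\ell]$ outside $U$. For its index $a$ of largest weight, the right side of (1) is at most $1+(j-2)\theta_a\le\max\{1,\ell/2\}$. So there is no barrier.

Suppose instead $\nu_T<\max\{1,\ell/2\}$. Contributions from the source, and in the second case from powers $r\ge2$, are at most $1/2$ and cannot violate (1). If $\nu_T<1$, sufficiently small equal weights form a barrier. Otherwise $\nu_T<\ell/2$. Take a subspace $U$ attaining the leap, and put weight $0$ on $U$ and weight $1/2$ on $U^\perp$. For visible coefficients the right side of (1) is then at least $\ell/2$, so this is a barrier. ∎

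**4. Each pool can be indispensable (proof of Corollary 3.5).** Choose an integer $\ell\ge3$ with $1+0.01(\ell-2)\ge A$. By (F5), there is a step function $\varphi:\mathbb R\to\{\pm1\}$ orthogonal to all polynomials of degree below $\ell$. As in item 2, choose $b$ with $\mathbb E[z\varphi(z+b_1)]\ne0$ and $\mathbb E[z\varphi(z-b_2)]\ne0$. Set $\tau=1$ and
$$g(z)=\tfrac12+\tfrac14\varphi(z_1)\big(1+\varphi(z_2-b_2)\big).$$

Every power of $g_S$ has the form $f_1(z_1)+f_2(z_1)\varphi(z_2)$. Its nonzero coefficients have $\alpha_2=0$ or $\alpha_2\ge\ell$. Hence $\theta=(0,0.01)$ in the standard basis is a barrier at $(A,0.99)$.

The nonzero coefficients of $g$ with $\alpha\neq0$ have $\alpha_1\ge\ell$, and higher powers of $g$ contribute strength at most $0$. Hence $\theta=(0.01,0.01)$ is a barrier at $(0.99,A)$.

Suppose there were a barrier at $(1,1)$. The vector $\mathbb E[g_S(z)z]$ is a nonzero multiple of $e_1$. Applying (1) with $|\alpha|=1$ shows that every basis vector of positive weight is orthogonal to $e_1$. Up to signs and order, the basis is therefore standard and $\theta=(0,\theta_2)$ with $\theta_2>0$. Choose $j\ge1$ with $\mathbb E[\varphi\,\mathrm{He}_j]\ne0$. The coefficient of $g$ at $\alpha=(j,1)$ is nonzero, so (1) requires $1\le1-\theta_2$. This is a contradiction. ∎

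## 8 Conclusion

We characterized the computational threshold of covariate-shifted hybrid LLP for Gaussian multi-index models, for every bounded link and all polynomial scalings of the source size, the number of bags and the bag size. Aggregation weakens the label transformations on which efficient learning relies, and shifted instances can compensate even when they are too few to learn from. The results determine exponents rather than constants, and the lower bound concerns low-degree predictors. General source covariances and bags formed by feature similarity remain open.

## A Useful Analytical Tools

See O'Donnell (2014, Chapters 9 and 11) for Hermite expansions and hypercontractivity.

**(F1) Hermite tensors.** They are defined by $e^{\langle u,x\rangle-\|u\|^2/2}=\sum_j\langle\mathbf H_j(x),u^{\otimes j}\rangle/j!$. A square-integrable function of a standard Gaussian vector has the orthogonal expansion $f=\sum_j\langle T_j,\mathbf H_j\rangle/j!$, where $T_j=\mathbb E[f\mathbf H_j]$ and $\mathbb Ef^2=\sum_j\|T_j\|^2/j!$. For every tensor $A$, $\mathbb E\langle\mathbf H_j,A\rangle^2\le j!\,\|A\|^2$. If $W^{\mathsf T}W=I$, then $\mathbb E[f(W^{\mathsf T}x)\mathbf H_j(x)]=W^{\otimes j}\,\mathbb E[f(z)\mathbf H_j(z)]$.

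**(F2) Correlated Gaussians.** For standard jointly Gaussian $z,z'$ with correlation $\rho$, we have $\mathbb E[\mathrm{He}_j(z)\mathrm{He}_{j'}(z')]=j!\,\rho^j\,\mathbf 1\{j=j'\}$.

**(F3) Hypercontractivity.** A degree-$j$ polynomial $Q$ of independent standard Gaussians satisfies $\|Q\|_q\le q^{j/2}\|Q\|_2$ for $q\ge2$.

**(F4) Marcinkiewicz–Zygmund and Khintchine inequalities.** For iid centered $X_1,\dots,X_k$ and $q\ge2$, we have $\|\sum_iX_i\|_q\le C_q\sqrt k\,\|X_1\|_q$. For uniform signs and $q\ge1$, the left side is at most $\sqrt{qk}$.

**(F5) Hobby and Rice (1965).** Given finitely many functions that are integrable under $N(0,1)$, there is a $\{\pm1\}$-valued step function orthogonal to all of them.
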